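# Uniqueness of Maximum Likelihood Estimates under Linear and Symmetry Restrictions on Covariances

Claude

*Autonomous unpublished manuscript*

**Summary.** When linear restrictions are placed on a Gaussian covariance matrix rather than on its inverse, the likelihood may have several maxima. We determine when this cannot happen for all models of real type. This condition excludes an embedded complex structure, and it holds, for example, whenever the variances vary freely. A model of real type has a unique estimate for every nonsingular sample covariance matrix if and only if the estimate is a rational function of that matrix. Equivalently, the model is a transformation model, or a system of recursive least squares regressions. An example shows that the classification fails without the condition. For covariance graphs with permutation symmetry no such condition is needed: uniqueness holds exactly when no four vertices induce a path or a cycle.

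*Keywords:* covariance graphs; homogeneous cones; multimodality; patterned covariance matrices; permutation symmetry; transformation models.

## 1. Introduction

The RCON models of Højsgaard and Lauritzen (2008) equate elements of the concentration matrix according to a coloured graph, and their log-likelihood is concave. The authors also suggest restricting marginal covariances, but caution that estimation is then harder. This paper asks which of those restrictions still give a unique estimate. We treat the question for the linear covariance models of Anderson (1970, 1973), which include all coloured covariance graphs.

Several sufficient conditions are classical. The estimate is linear in the sample covariance matrix for models given by Jordan algebras (Szatrowski, 1980; Jensen, 1988). It is explicit for lattice models with symmetry and for homogeneous cones (Andersson and Madsen, 1998; Andersson and Wojnar, 2004). The same holds for covariance graphs that are Markov equivalent to directed acyclic graphs (Drton and Richardson, 2008).

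Multiple maxima have been found in particular models (Drton and Richardson, 2004; Gross et al., 2012). Zwiernik et al. (2017) show that they seldom obstruct estimation in sufficiently large samples from the model. Sturmfels et al. (2020) count solutions of the likelihood equations and identify several cases with rational estimates.

Our main result, Theorem 1, is a converse to the sufficient conditions. For models of real type, defined in Section 4.1, the estimate is unique for all data only if it can be calculated by a sequence of ordinary regressions. Uniqueness for such a model can therefore be decided by solving linear equations. Three examples indicate the possibilities.

*Equal covariances.* Take three variables with the single restriction $\sigma_{12}=\sigma_{13}$. Then $Y_1$ and $Y_2-Y_3$ are independent, and the regression of $Y_2+Y_3$ on them is unrestricted. The estimate is unique and explicit.

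*Frets' heads.* Read the four-cycle used for these data as a covariance graph, with invariance under interchange of the two sons. Some samples then have more than one maximum likelihood estimate. Theorem 2 shows that no choice of permutation symmetry removes this defect.

*Complex observations.* Take three circular complex Gaussian variables and require two of their three covariances to be real. The estimate is unique, although this is not a transformation model. The example is discussed in Section 4.5 and explains why Theorem 1 needs an assumption.

## 2. Preliminaries and notation

### 2.1. Linear covariance models

Let $V=\mathbb R^p$, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $|A|^2=\langle A,A\rangle$. A *model* is a linear space $L$ of symmetric matrices whose set $L^+$ of positive definite elements is nonempty. It represents the distributions $\mathcal N(0,\Sigma)$ with $\Sigma\in L^+$. The sample covariance matrix $S$ is assumed positive definite.

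For invertible $g$, the models $L$ and $gLg^\top$ are *congruent*. They differ only by a linear change of variables. A *scalar* matrix is a multiple of the identity.

### 2.2. Faces, quotients and limits

A *support* of $L$ is the range of a positive semidefinite element. Sums of supports are supports. Given a support $N$, we partition matrices according to $V=N^\perp\oplus N$ and write
$$(A,B,D)=\begin{pmatrix}A&B\\B^\top&D\end{pmatrix}.$$
The *face*, the *quotient* and the space of cross terms are
$$L[N]=\{D:(0,0,D)\in L\},\qquad L/N=\{A:(A,B,D)\in L\},$$
$$M(N)=\{B:(0,B,D)\in L\}.$$
The quotient is the marginal model for the observation modulo $N$. These constructions respect congruence when $N^\perp$ is identified with $V/N$.

A nonzero support $N$ is *minimal* if it contains no other nonzero support, or equivalently if $\dim L[N]=1$. We let $r(L)$ be the smallest dimension of a nonzero support, and call a support of that dimension a *root*.

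A *limit* of $L$ is a model obtained as a limit, in the Grassmannian, of models congruent to $L$. A limit of a limit is again a limit. Suppose that the blocks of $V=\bigoplus V_i$ are scaled by $t^{w_i}$, and give matrix block $(i,j)$ the weight $w_i+w_j$. As $t\to0$, the scaled space converges to the span of the lowest weight parts of the elements of $L$. Scaling $N$ alone gives the limit
$$L_N=\{(A,B,D):A\in L/N,\ B\in M(N),\ D\in L[N]\}.$$

### 2.3. Likelihood equations

The maximum likelihood estimate minimizes
$$\ell_S(\Sigma)=\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1}).$$
Sublevel sets in $L^+$ are compact, locally uniformly in $S$, so an estimate exists. With $K=\Sigma^{-1}$ and $\Omega=KSK$, the likelihood equations are
$$\Omega-K\perp L, \tag{1}$$
and the second derivative of $\ell_S$ in the direction $X\in L$ is
$$Q=2\operatorname{tr}(\Omega XKX)-\operatorname{tr}(KXKX). \tag{2}$$

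For given $\Omega$, (1) is the likelihood equation of a linear *concentration* model. Suppose that $\Omega\succeq0$ and $\langle\Omega,R\rangle>0$ for every nonzero $R\succeq0$ in $L$. Then $\log\det\Sigma-\langle\Omega,\Sigma\rangle$ is strictly concave with compact superlevel sets. Hence (1) has exactly one solution $\Sigma\in L^+$, which we call the *base* of $\Omega$.

**Proposition 1.** *For any model the following are equivalent.*

(i) *The maximum likelihood estimate is unique for every $S\succ0$.*

(ii) *The likelihood equations have only one solution in $L^+$ for every $S\succ0$.*

(iii) *They have only one solution in $L^+$ for almost every $S\succ0$.*

(iv) *$Q\ge0$ whenever $\Sigma\in L^+$, $X\in L$ and $\Omega\succeq0$ satisfies (1).*

*These conditions hold if, for almost every $S$, an estimate is given by a rational function of $S$.*

*Proof.* For $\Omega\succ0$ with base $\Sigma(\Omega)$, put $\Psi(\Omega)=\Sigma(\Omega)\Omega\Sigma(\Omega)$. This map is analytic, and solutions for data $S$ correspond to points of $\Psi^{-1}(S)$.

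Under (i), $S\mapsto\hat KS\hat K$ is a continuous right inverse of $\Psi$. Its image is closed in the positive definite cone, and is open by invariance of domain. It is therefore the whole cone, which gives (ii) and hence (iii).

If (iv) fails, it fails on an open set of $\Omega\succ0$. The determinant of the Hessian (2) is analytic in $\Omega$ and nonzero at $\Omega=K$, so we may take the Hessian to be nonsingular. By the implicit function theorem, every $S$ in some open set has a stationary point that is not a minimum. This contradicts (iii).

Under (iv), write $\Omega\succ0$ as $(1-\epsilon)\Omega'+\epsilon K$ with $\Omega'\succeq0$. This shows that every stationary point has a positive definite Hessian. A smooth function with this property and compact sublevel sets on a connected open domain has only one stationary point (Mäkeläinen et al., 1981). Thus (i) holds.

Finally, suppose that the estimate is $P(S)/q(S)$ with $P$ and $q$ polynomial. This gives a local right inverse of $\Psi$, so $q\{\Psi(\Omega)\}\Sigma(\Omega)=P\{\Psi(\Omega)\}$ on an open set. By analyticity the identity holds everywhere, and (iii) follows. ∎

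We call a model with these properties *unimodal*. Condition (iv) is invariant under congruence and passes to limits by approximation. Applying it to block diagonal matrices in $L_N$ shows that **limits, faces and quotients of unimodal models are unimodal**.

## 3. Recursive models

### 3.1. Model specification

Let $\bar L$ be a model on $\mathbb R^k$ containing $I$. Let $M$ be a linear space of $k\times r$ matrices such that
$$AB\in M\quad\text{and}\quad B^\top B\text{ is scalar},\qquad A\in\bar L,\ B\in M. \tag{3}$$
We say that
$$L=\{(A,B,dI_r):A\in\bar L,\ B\in M,\ d\in\mathbb R\} \tag{4}$$
is obtained by *adding a response* to $\bar L$.

For $A\in\bar L^+$, (3) gives $A^{-1}M=M$, and polarization shows that $B^\top A^{-1}B$ is scalar. Consequently, (3) remains valid after any change of the first $k$ variables for which the transformed $\bar L$ contains $I$.

A model built from the empty model by adding responses is in *standard form*. A model congruent to one in standard form is *recursive*.

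Denote the successive blocks of a standard form by $V_1,\ldots,V_n$. The projections $I_i$ onto these blocks belong to the model. By (3), the model is the direct sum of their spans and of spaces $M_{ij}$ of off-diagonal blocks. Separating $V_1$ from $Z=V_2\oplus\cdots\oplus V_n$, it has the form
$$\{(aI,C,D):a\in\mathbb R,\ C\in\mathcal C,\ D\in L_Z\},\qquad C^\top C\in L_Z\ \text{ for }C\in\mathcal C, \tag{5}$$
where $L_Z$ is in standard form. The last relation holds because (3) gives $M_{1i}^\top M_{1j}\subseteq M_{ij}$ for $1<i<j$. It implies that each shear $(x,z)\mapsto(x,z-C^\top x)$ with $C\in\mathcal C$ preserves the model.

### 3.2. Estimation

In (4), the response has a regression on the first $k$ variables with coefficient $\beta=A^{-1}B$ and residual covariance $\sigma^2I_r$. The parameters $A\in\bar L^+$, $\beta\in M$ and $\sigma^2>0$ vary independently. Hence $\hat\beta$ is the unique minimizer over $M$ of
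$$\operatorname{tr}\{(-\beta^\top,I)\,S\,(-\beta^\top,I)^\top\},$$
and $r\hat\sigma^2$ is the minimum. By induction, a recursive model has a unique estimate, which is rational in $S$.

### 3.3. Model properties

We call $L$ a *transformation model* if the group $\{g:gLg^\top=L\}$ acts transitively on $L^+$. The next result belongs to the theory of homogeneous cones (Vinberg, 1963; Ishi, 2015). We include a proof, using the idea of rescaling at a boundary point (Benzécri, 1960).

**Proposition 2.** *A model is recursive if and only if it is a transformation model.*

*Proof.* For a standard form we show that each $\Sigma\in L^+$ equals $gg^\top$, where $g$ preserves $L$ and lies in the algebra generated by $L$. If $A=\bar g\bar g^\top$ is such a representation in $\bar L$, then (3) shows that
$$g=\begin{pmatrix}I&0\\\beta^\top&I\end{pmatrix}\begin{pmatrix}\bar g&0\\0&\sigma I\end{pmatrix}$$
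has the required properties.

Conversely, let $L$ be a transformation model. The congruent models that contain $I$ form a single orbit of the compact orthogonal group. Thus every limit of $L$ is congruent to $L$. It suffices to prove, by induction on $p$, that *every* model has a recursive limit.

Assume $\dim L>1$. The boundary of $L^+$ is semialgebraic, so it has a smooth open piece on which matrix rank is constant. After shrinking this piece, the kernel map is a submersion onto a manifold. Choose $R$ in the piece, with range $N$.

Along a boundary curve through $(0,0,D)$ near $R$ we have $A_t=B_tD_t^{-1}B_t^\top$. The first derivative shows that the tangent hyperplane is $\{A=0\}$, so $\dim L/N=1$. The second shows that $BD^{-1}B^\top\in L/N$ for $B\in M(N)$. The differential of the kernel map has image $D^{-1}M(N)^\top$, which is therefore independent of $D$ near $R$.

After normalization these are the conditions (3), so $L_N$ is obtained by adding the response $N^\perp$ to $L[N]$. Now let congruent copies of $L[N]$ containing $I$ converge to a standard form. Along a subsequence the spaces of cross terms also converge, and (3) passes to the limit. ∎

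This property is easy to test. Calculate the linear space
$$\mathfrak g=\{a:aX+Xa^\top\in L\text{ for all }X\in L\},$$
and check for a single $\Sigma\in L^+$ whether
$$\{a\Sigma+\Sigma a^\top:a\in\mathfrak g\}=L. \tag{6}$$
Equation (6) says that the orbit of $\Sigma$ is open. The orbit is also closed, because $g\mapsto g\Sigma g^\top$ is proper. Hence (6) is equivalent to transitivity.

## 4. Models with a unique estimate

### 4.1. Main result

A *pair model* has the form
$$P(s,r,\mathcal H)=\{(aI_s,H,dI_r):a,d\in\mathbb R,\ H\in\mathcal H\},$$
where $s\ge r$ and $H^\top H$ is scalar throughout the linear space $\mathcal H$. We call it a *complex pair of size $r$* if $s=r$ and $\dim\mathcal H\ge2$. Two orthogonal elements of $\mathcal H$ then give a nonsingular skew matrix $H_1^\top H_2$, so $r$ is even. The smallest example is the bivariate complex normal model.

A model $L$ is of *real type* if no quotient $L'$, including $L$ itself, has a face congruent to a complex pair of size $r(L')$. Each of the following is sufficient.

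(a) The ranges of the rank one matrices in $L$ span $V$, since then $r(L')=1$. This covers free variances with arbitrary linear restrictions on the covariances, and so all colourings with atomic vertex classes.

(b) The matrices in $L$ commute, since all the cones involved are then polyhedral.

(c) The dimension of $L$ is at most three.

**Theorem 1.** *For a linear covariance model of real type the following are equivalent.*

(i) *The maximum likelihood estimate is unique for every $S\succ0$.*

(ii) *For almost every $S\succ0$, an estimate is given by a rational function of $S$.*

(iii) *The model is recursive.*

(iv) *The model is a transformation model; equivalently, it satisfies (6).*

Sections 2 and 3 give (iv) ⇔ (iii) ⇒ (ii) ⇒ (i) for all models. It remains to prove (i) ⇒ (iii). We shall find a suitable root and show that it is a response. **In Sections 4.2–4.4, $L$ is unimodal.** Real type is used only where stated.

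### 4.2. Supports and roots

**Lemma 1.** *The range of each nonzero $X\in L$ contains a nonzero support.*

*Proof.* Otherwise the projection $\Omega$ onto $\ker X$ has a base, and (2) equals $-\operatorname{tr}(KXKX)<0$. ∎

**Lemma 2.** *Let $N$ be a support and $N'\supseteq N$ a subspace. If $N'/N$ is a support of $L/N$, then $N'$ is a support of $L$, and $L[N']/N=(L/N)[N'/N]$.*

*Proof.* Suppose that $N'$ is not a support. Enlarge $N$ to the largest support in $N'$, and then shrink $N'$ so that $N'/N$ is minimal in $L/N$. Put $V_0=N'^\perp$, $V_1=N'\cap N^\perp$ and $V_2=N$. Choose $R\succeq0$ in $L$ with range $N$, and $X\in L$ with $X_{00}=0$, $X_{01}=0$ and $X_{11}\succ0$.

Scale $V_i$ by $t^i$ and let $L_0$ be the limiting space. It contains $R$, the weight two part of $X$, and the block $\Sigma_{00}$ of any $\Sigma\in L^+$. A suitable sum of these is positive definite, so $L_0$ is a unimodal model.

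Write its elements of even weight as $(P,T,D;A)$, listing the blocks $00$, $02$, $22$ and $11$. The space $L_e$ of these elements is preserved by
$$\theta(P,T,D;A)=(P,-T,D;-A).$$
Choose $E=(P,T,D;A)$ with $A\ne0$ spanning an extreme ray of the positive semidefinite cone of $L_e$.

We have $P\ne0$. Otherwise $T=0$, and $A$ is the lowest weight part of some $X'\in L$ with range in $N'$. Minimality gives $A\succ0$. For large $c$, $X'+cR$ is then positive semidefinite with range $N'$, contrary to assumption.

Apply Lemma 1 to $\theta E$ in $L_0$, and average over the sign change of $V_1$. This gives a nonzero $E'\succeq0$ in $L_e$ whose range lies in that of $\theta E$. The range of $\theta E'$ then lies in that of $E$, so $\theta E'=\lambda E$. Block $00$ gives $\lambda\ge0$ and block $11$ gives $\lambda\le0$. Hence $E'=0$, a contradiction.

For the last assertion, $(L/N)[N'/N]$ is spanned by its extreme rays. Each of these lifts to $L[N']$ by what has just been proved. ∎

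**Lemma 3.** *Let $N$ be minimal with $\dim L/N=1$, and put $m=\min(\dim N,\,p-\dim N)$. Then $L$ is congruent to a pair model $P(p-m,m,\mathcal H)$. If $\dim N=m$, then $N$ can be taken as the second block.*

*Proof.* If $\dim L=2$, we may take $L=\operatorname{span}(I,X)$. Lemma 1 makes $X-\lambda I$ semidefinite for every eigenvalue $\lambda$. There are thus only two eigenvalues, and the result follows. Assume now that $\dim L\ge3$.

*Step 1: the limit.* Normalize $L_N$ to $\{(aI,B,dI):B\in M(N)\}$. Lemma 1 applied to $(0,B,0)$ shows that each nonzero $B$ has rank $m$.

Choose $B$ to minimize the ratio of its smallest to its largest singular value, and scale these to be $\sigma$ and $1$. Let $u,v$ be unit singular vectors for $\sigma$. The matrix $(\sigma I,B,\sigma I)$ annihilates $(u,-v)$, so some nonzero $(aI,B',dI)\succeq0$ in $L_N$ does too. This forces $a=d$, say $a=d=1$. Then $B'v=u$, $B'^\top u=v$, and $B'$ has operator norm one.

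For small $\epsilon>0$, the ratio for $B-\epsilon B'$ is at most $(\sigma-\epsilon)/(1-\epsilon)$. Hence $\sigma=1$, and $L_N$ is a pair model.

*Step 2: the boundary.* Let $E\in L_N$ be a block projection with kernel of dimension $m$. The only elements of $L_N$ annihilating a unit vector $u\in\ker E$ are the multiples of $E$. Take a congruent copy of $L$ close to $L_N$. By compactness, its elements annihilating any unit vector near $\ker E$ form a space of dimension at most one.

In this copy, take $\Sigma$ near $I$ and $X$ near $E$. By Lemma 1, $X-\lambda\Sigma$ is positive semidefinite at each of the $m$ small zeros of its determinant. These zeros therefore coincide.

Choosing $X$ generic gives an irreducible factor $\Delta$ of $\det|_L$ with multiplicity $m$. It also gives a zero $X_0$ of $\Delta$ that has corank $m$ and spans $\{X'\in L:X'\ker X_0=0\}$. These two properties are expressed by nonvanishing minors, so they hold outside a proper algebraic subset of $\{\Delta=0\}$.

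For generic $X$, all zeros of $\Delta(X-\lambda\Sigma)$ are real and simple, and by Lemma 1 each gives a semidefinite matrix. Thus $\deg\Delta\le2$, and by continuity all real zeros of $\Delta$ are semidefinite. They cannot contain a two-dimensional subspace. It follows that $\Delta$ is a nondegenerate Lorentzian quadratic form, and that $L^+$ is its open cone.

Every nonzero boundary point now spans an extreme ray and has a unique supporting hyperplane. Its range is therefore minimal, with one-dimensional quotient. Repeating the argument there shows that the smaller of its rank and corank equals $m$.

*Step 3: the normal form.* There is a boundary point of rank $m$. This is clear if $p=2m$. Otherwise take another irreducible factor $\Delta'$ and a real zero $X$ of $\Delta'$ lying on no other factor. Lemma 1 gives a nonzero $R\succeq0$ such that every $X+tR$ is singular. Then $\Delta'(X+tR)$ vanishes identically, so $\Delta'(R)=0$. Thus $R$ has corank greater than $m$, and hence rank $m$.

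Take any boundary point $R$ of rank $m$. For $\Sigma\in L^+$, the line $\Sigma-tR$ leaves the cone at a point of corank at least $m$. In blocks relative to the range of $R$, the Schur complement $D-B^\top A^{-1}B$ of $\Sigma$ is therefore a multiple of $R$.

Normalize $R$ to $(0,0,I)$ and one element of $L^+$ to $(I,0,D_0)$. For $(0,B,D)\in L$, the matrix $D_0+tD-t^2B^\top B$ is scalar for small $t$. So $D_0$, $D$ and $B^\top B$ are scalar. ∎

**Lemma 4.** *Put $r=r(L)$.*

(a) *If $N\ne V$ is a support, then $r(L/N)\ge r$ and $r(L_N)\ge r$.*

(b) *Every singular positive semidefinite element of $L$ has corank at least $r$.*

(c) *If $N$ is a root and $(A,B,D)\in L^+$, then $D-B^\top A^{-1}B\in L[N]$. Also, $B^\top A^{-1}B\in L[N]$ for all $B\in M(N)$ and $A\in(L/N)^+$.*

*Proof.* Suppose first that $N$ is minimal, and let $N'/N$ be minimal in $L/N$. Lemmas 2 and 3 show that $L[N']$ has a nonzero support of dimension at most $\dim(N'/N)$. Thus $r(L/N)\ge r$, and successive quotients give the general case. A nonzero $(A,B,D)\succeq0$ in $L_N$ has either $A\neq0$ or $A=B=0$, which completes (a).

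Part (b) follows from $p-\dim N\ge r(L/N)$. For (c), subtract multiples of the semidefinite matrix with range $N$ until the result is singular, and use (b). The last assertion follows from the second order term when $t(0,B,D)$ is added. ∎

### 4.3. Dominant roots

Let $N_0$ be a root, of dimension $r$. A support $N\supset N_0$ is a *cover* if $N/N_0$ is minimal in $L/N_0$. By Lemmas 3 and 4 we can choose coordinates with
$$N=N_1\oplus N_0,\qquad L[N]=P(s,r,\mathcal H),\qquad I\in L/N.$$
Partition the columns of $B\in M(N)$ as $(B_1,B_0)$. We say that $N_0$ *dominates* $N$ if
$$(B_1,B_0)\in M(N),\ H\in\mathcal H\quad\Longrightarrow\quad(0,B_0),\ (0,B_1H)\in M(N). \tag{7}$$
Equivalently, $M(N)$ is invariant under projection onto $N_0$ along every support complementary to $N_0$ in $N$. A root that dominates all its covers is *dominant*. For an uncoloured covariance graph, this generalizes a vertex whose closed neighbourhood contains those of its neighbours.

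We need two more consequences of $Q\ge0$.

**Lemma 5.** *Suppose that a unimodal model contains $I$ and is the direct sum of its block spaces $L_{ij}$ relative to $U_1\oplus U_2\oplus U_3$. If $L_{22}$ consists of scalar matrices and $\dim U_2>\dim U_3$, then $L_{12}L_{23}\subseteq L_{13}$.*

*Proof.* Let $B\in L_{12}$ and $H\in L_{23}$, and let $Y\perp L_{13}$ be small. Choose $\Omega'\succeq0$ on $U_2$ with trace $\dim U_2$ and $\Omega'H=0$. Let $\Omega$ have diagonal blocks $I,\Omega',I$, with $Y$ in position $13$ and zeros in positions $12$ and $23$. Its base is $I$.

For $X$ with blocks $B$ and $tH$, the coefficient of $t^2$ in $Q$ is $2|H|^2-2|H|^2=0$. The coefficient of $t$, which is $4\langle Y,BH\rangle$, must therefore vanish. ∎

**Lemma 6.** *In the coordinates of a cover, let $(B_1,B_0)\in M(N)$ have both parts nonzero, with $\langle B_1H,B_0\rangle=0$ for all $H\in\mathcal H$. Then no matrix $Y=(\alpha B_1,-\beta B_0)$ with $\alpha,\beta>0$ is orthogonal to $M(N)$.*

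*Proof.* Suppose that $Y=(Y_1,Y_0)$ is such a matrix. Rescale the two blocks of $N$, transforming $Y$ inversely, so that $|Y_1|^2=s$ and $|Y_0|^2=r$. Then $\Omega=(I,Y,Y^\top Y)\succeq0$ has base $I$ in $L_N$. Put $\tau=\langle Y_1,B_1\rangle=-\langle Y_0,B_0\rangle>0$.

Let $\sigma$ be the largest singular value of $B_i$. The singular matrix $(\sigma I,B_i,\sigma I)\succeq0$ belongs to a quotient of $L_N$. By Lemma 4, $\sigma$ has multiplicity at least $r$, so $|B_iB_i^\top|^2\le|B_i|^4/r$. Consequently
$$|BY^\top|^2=\tau^2\left|\frac{B_1B_1^\top}{|B_1|^2}-\frac{B_0B_0^\top}{|B_0|^2}\right|^2\le\frac{2\tau^2}{r}.$$
Take $X=(0,B,D)$ with $D=\operatorname{diag}(-xI_s,yI_r)$. Then
$$Q=sx^2+ry^2-4\tau(x+y)+2|BY^\top|^2.$$
At $x=2\tau/s$ and $y=2\tau/r$ this is at most $-4\tau^2/s$, a contradiction. ∎

**Lemma 7.** *If $L$ is of real type, a root $N_0$ that minimizes $\dim L/N_0$ is dominant.*

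*Proof.* Fix a cover $N$ and write $M=M(N)$.

*Case 1: $s>r$ or $\mathcal H=0$.* We first show that $(0,B_1H)\in M$ for $(B_1,B_0)\in M$ and $H\in\mathcal H$. This is trivial if $\mathcal H=0$. If $s>r$, scale $N_0$ to zero in $L_N$. This replaces $M$ by
$$\{B_1:(B_1,B_0)\in M\}\oplus\{B_0:(0,B_0)\in M\},$$
and Lemma 5 gives the claim.

Compress the projection $(B_1,B_0)\mapsto(0,B_0)$ to $M$. If $M$ is not invariant, the compression has an eigenvalue $\lambda\in(0,1)$. An eigenvector has both parts nonzero and satisfies
$$(\lambda B_1,-(1-\lambda)B_0)\perp M.$$
Pairing with $(0,B_1H)$ gives $\langle B_1H,B_0\rangle=0$. This contradicts Lemma 6, so (7) holds.

*Case 2: $s=r$ and $\mathcal H\ne0$.* By real type, $\dim\mathcal H=1$. We may identify $N$ with $\mathbb R^2\otimes\mathbb R^r$, and $L[N]$ with the matrices $g\otimes I_r$ for symmetric $g$. Then $M\subseteq\mathbb R^2\otimes\mathcal F$, where $\mathcal F$ is the space of matrices with $r$ columns. The group $GL(2)$ acts by congruences preserving $L[N]$.

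We claim that
$$B\in M,\quad g=g^\top,\quad\det g<0,\quad gB\perp M\quad\Longrightarrow\quad B=z\otimes e \tag{8}$$
for some $z$ and $e$. Otherwise the Gram matrix $G=(\langle B_i,B_j\rangle)$ is positive definite. Choose $h$ so that both $hGh^\top$ and $h^{-\top}gh^{-1}$ are diagonal. In the new coordinates, $B$ and $\pm gB$ contradict Lemma 6.

For nonzero $z\in\mathbb R^2$ define
$$F_z=\{e:z\otimes e\in M\},\qquad E_z=\{e\in F_z:z^\perp\otimes e\perp M\}.$$
Here $z^\perp$ is a nonzero covector annihilating $z$, so these spaces do not depend on coordinates.

At most one direction $z$ has $E_z\ne0$. Indeed, take two such directions as the coordinate axes, with nonzero elements $e$ and $e'$. Then $(e,e')\in M$, $(e',e)\perp M$ and $e\perp e'$, contrary to (8).

Let $x$ be the exceptional direction if there is one, and any direction otherwise. For $y$ independent of $x$, use coordinates in which $x,y$ are orthonormal, and compress $xx^\top$ to $M$. By (8), an eigenvector with eigenvalue $\lambda\in(0,1)$ has the form $z\otimes e$, where $z$ is independent of $x$. Since $(xx^\top-\lambda I)z$ is nonzero and orthogonal to $z$, we have $e\in E_z$, which is impossible. Thus
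$$M=(x\otimes F_x)\oplus(y\otimes F_y)\qquad\text{for every such }y.$$
The root $N_x=x\otimes\mathbb R^r$ therefore dominates $N$. Comparing two choices of $y$ also gives $F_y\subseteq F_x$.

For any direction $z$, we have $\dim L/N_z=\dim L-2-\dim F_z$. To see this, consider the kernel of the quotient map. Its elements have cross term in $z\otimes F_z$, and those with zero cross term form a two-dimensional space. Every cross term in $z\otimes F_z$ occurs, because $N/N_z$ is minimal and the remaining diagonal block can be removed by an element of $L[N]$.

If $N_0=N_y\ne N_x$, the choice of $N_0$ now forces $F_y=F_x$. Then $M=\mathbb R^2\otimes F_x$, and $N_0$ also dominates $N$. ∎

### 4.4. Splitting off a response

**Lemma 8.** *Let $N_0$ be a dominant root of dimension $r$, and let $\bar L=L/N_0$ be in standard form. Assume that no face of a quotient of $L$ is congruent to a complex pair of size $r$. Then a change of variables $(x,y)\mapsto(x,Tx+T'y)$, where $y$ is the component in $N_0$, brings $L$ to the form (3)–(4).*

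*Proof.* We use induction on the number of blocks of $\bar L$, the case of no blocks being trivial. Write $\bar L$ as in (5), on $V_1\oplus Z$, and put $s=\dim V_1$. Lemma 4 gives $s\ge r$.

By Lemma 2, $L[Z\oplus N_0]$ is a face with quotient $L_Z$, and it inherits the assumption on complex pairs. It also inherits (7), since its cross terms are those of $L$ whose rows in $V_1$ vanish. By induction we may assume that this face is obtained by adding a response to $L_Z$, with coefficient space $M_Z$.

Put $M=M(N_0)$ and partition the rows of its elements as $B=(B_1;B_Z)$. Let $M_1$ be the space of first parts. The elements with $B_1=0$ form $M_Z$.

*Step 1: we can arrange that $M=M_1\oplus M_Z$.* We show that otherwise there is a $B\in M$ with both parts nonzero such that
$$Y=\left(\frac{B_1}{|B_1|^2};\,-\frac{B_Z}{|B_Z|^2}\right)\perp M,\qquad\langle C^\top B_1,B_Z\rangle=0\quad\text{for all }C\in\mathcal C. \tag{9}$$

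If $s>r$, scale $Z$ to zero in $L_{N_0}$. Lemma 5, with blocks $Z,V_1,N_0$, gives $C^\top M_1\subseteq M_Z$. If $M$ does not split, the compression of $I_1$ to $M$ has an eigenvalue in $(0,1)$. Its eigenvector has $B_Z\perp M_Z$ and satisfies (9).

If $s=r$, then $L/Z$ is congruent to a pair model by Lemma 3. It is not complex, so $\dim M_1\le1$. When $M_1\neq0$, write $M=\mathbb R(B_1;B_Z)+M_Z$. A shear from (5) replaces $B_Z$ by $B_Z-C^\top B_1$ without altering $\bar L$ or the face. We can thus make $B_Z$ orthogonal to $M_Z+\{C^\top B_1:C\in\mathcal C\}$. Then either $B_Z=0$ and $M$ splits, or (9) holds.

We now derive a contradiction from (9). Lemma 4(c) with $A=\operatorname{diag}(aI,I)$ shows that $B_1^\top B_1$ and $B_Z^\top B_Z$ are scalar. Hence $Y^\top B=0$. Let $\Pi_1$ and $\Pi_Z$ project onto the orthogonal complements of the ranges of $B_1$ and $B_Z$, and put
$$\bar\Omega=YY^\top+\operatorname{diag}(\Pi_1,\Pi_Z).$$
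Then $\bar\Omega B=0$. The diagonal blocks of $\bar\Omega$ are positive definite, and its off-diagonal block is orthogonal to $\mathcal C$ by (9). Its base in $\bar L$ therefore has the form $\bar\Sigma=\operatorname{diag}(aI,D)$.

In $L_{N_0}$, the matrix $\Omega=(\bar\Omega,Y,I)\succeq0$ has base $\operatorname{diag}(\bar\Sigma,I)$. For $X=(aI_1,tB,0)$ the quadratic terms in $t$ cancel, leaving
$$Q=\text{constant}+4t\langle Y,(B_1;0)\rangle=\text{constant}+4t.$$
This is negative for suitable $t$, which completes Step 1. In particular, $M=\bigoplus_iM_i$ splits over all the blocks $V_i$.

*Step 2: the remaining relations.* By Lemma 3, the cover $V_1\oplus N_0$ contains a support complementary to $N_0$. Subtracting a linear function of the variables in $V_1$ from $y$ makes this support $V_1$. This changes neither $M$ nor the face.

All the projections $I_i$ now belong to $L$, and so does $I$. Lemma 4(c) applied to $I+tX$ shows that every $X\in L$ has a scalar block on $N_0$. The cover $V_i\oplus N_0$ is thus a pair model with $\mathcal H=M_i$.

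Let $A\in\bar L$ have a block $C$ in position $(j,i)$, $j\ne i$, its transpose in position $(i,j)$, and zeros elsewhere. Choose $(A,B,0)\in L$, and let $B_l$ be the rows of $B$ in $V_l$. This matrix supplies a cross term for the cover $V_i\oplus N_0$.

Any cross term $(0,B')$ of this cover comes from an element of $L$ whose image in $\bar L$ is a multiple of $I_i$. So $B'$ agrees with an element of $M$ outside the rows in $V_i$. Since $M$ splits, (7) gives
$$B_l\in M_l\quad(l\ne i),\qquad CM_i\subseteq M_j.$$
Interchanging $i$ and $j$ gives $B_i\in M_i$ as well. Hence $(A,0,0)\in L$ and $AM\subseteq M$.

These matrices and the $I_i$ span $\bar L$, and $B^\top B$ is scalar on $M$ by Lemma 4(c). This proves (3)–(4). Any shear used in Step 1 can be undone, by the remark following (4). ∎

*Proof of Theorem 1.* Let $L$ be unimodal and of real type. Choose a dominant root $N_0$ by Lemma 7. The quotient $L/N_0$ is unimodal, and it is of real type by Lemma 2. By induction on $p$ it is recursive.

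By Lemma 4(a), a quotient having a complex pair of size $r(L)$ as a face would have roots of that size. This is excluded by real type. Lemma 8 therefore applies, and $L$ is recursive. ∎

### 4.5. A model that is not of real type

*Example 1.* Let $(X,Y_1,Y_2)$ be circular complex Gaussian, with real covariances between $X$ and each $Y_i$. This is a model of dimension seven on $\mathbb R^6$. Its parameters are the variance of $X$, a regression coefficient $\beta\in\mathbb R^2$, and an unrestricted Hermitian residual covariance matrix. These vary independently.

Let $s$ be the empirical variance of $X$. Let $b$ and $S_0$ be the unrestricted complex regression coefficient and residual covariance matrix. Profiling reduces the problem to minimizing
$$\det\{S_0+s(\beta-b)(\beta-b)^*\}=\det(S_0)\{1+s(\beta-b)^*S_0^{-1}(\beta-b)\}.$$
This is a strictly convex quadratic in $\beta$, so the estimate is unique.

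The model is not recursive. All its ranks are even, and a standard form on $\mathbb R^6$ with at most two blocks of even size has dimension at most six. We would therefore need three blocks of size two, with $d_{ij}=\dim M_{ij}\le2$ summing to four.

If $d_{12}>0$, then (3) gives $d_{13}=d_{23}$, with common value zero or at least $d_{12}$. The sum cannot then be four, so $d_{12}=0$. The semidefinite elements of rank two would consequently lie in two subspaces of dimension four. But the complex covariance matrices $ww^\top$, $w\in\mathbb R^3$, form an irreducible family of such elements spanning six dimensions.

## 5. Permutation symmetry

Let $\mathcal G$ be a graph and $\Gamma$ a group of its automorphisms. Let $L(\mathcal G,\Gamma)$ consist of the $\Gamma$-invariant symmetric matrices that vanish at non-adjacent pairs of distinct vertices. This is the covariance counterpart of an RCOP model. Here we do not assume real type.

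**Theorem 2.** *For every $\Gamma\subseteq\operatorname{Aut}(\mathcal G)$, the model $L(\mathcal G,\Gamma)$ is unimodal if and only if no four vertices of $\mathcal G$ induce a path or a cycle.*

*Proof.* A connected graph without these induced subgraphs has a vertex adjacent to all the others (Wolk, 1965). This vertex is a response to the rest of its component, so the model without symmetry is recursive. On invariant matrices, the likelihood is unchanged when $S$ is replaced by its average over $\Gamma$. The unique estimate for that average in the model without symmetry is invariant. It is therefore the unique estimate in $L(\mathcal G,\Gamma)$. This is the averaging argument of Højsgaard and Lauritzen (2008, Section 5.2).

For the converse we use induction on the number of vertices. If $\mathcal G$ is disconnected, the translates of a component determine a face. This face consists of identical copies of the model for that component and its stabilizer, so the latter is unimodal.

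If $\mathcal G$ has vertices adjacent to all the others, deleting them gives a face. They belong to no induced path or cycle on four vertices.

It remains to exclude a connected graph whose complement has no isolated vertex. Let $\bar A$ be the adjacency matrix of the complement and $\bar D$ its diagonal matrix of degrees. Then
$$S_0=I-\bar D^{-1/2}\bar A\bar D^{-1/2}\succeq0$$
annihilates the positive vector $q=\bar D^{1/2}\mathbf 1$, and $S_0-I\perp L(\mathcal G,\Gamma)$. The matrix
$$R=\sum_{\{\alpha,\beta\}\in E(\mathcal G)}\left(\frac{e_\alpha}{q_\alpha}-\frac{e_\beta}{q_\beta}\right)\left(\frac{e_\alpha}{q_\alpha}-\frac{e_\beta}{q_\beta}\right)^\top$$
belongs to the model, and its kernel is spanned by $q$. Hence $\ell_{S_0}(R+\delta I)\to-\infty$ as $\delta\downarrow0$.

For $S=(1-\epsilon)S_0+\epsilon I$ with small $\epsilon>0$, the identity thus solves the likelihood equations without minimizing $\ell_S$. By Proposition 1 the model is not unimodal. ∎

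## 6. Discussion and perspectives

Linear restrictions on concentrations always give a unique estimate for $S\succ0$. Closed forms require additional structure, such as the block Cholesky conditions studied by Chojecki et al. (2026). For covariance models of real type, Theorem 1 shows that uniqueness and a rational estimate are the same property.

If such a model fails the test (6), its likelihood equations have several solutions on an open set of sample covariance matrices. This set has positive probability whenever the Wishart degrees of freedom are at least $p$, although the probability may be small. Our results concern the whole cone $L^+$ and do not cover additional inequality constraints on variance components.

We have not classified the unimodal models that are not of real type. Proposition 1 and Lemmas 1–6 apply to them, but Example 1 shows that they need not be recursive. Its estimate is still rational, and it remains open whether this is true of every unimodal linear covariance model.
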